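\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\mathrm{cl}}

\title{The Limits of Armstrong's Axioms\\ for Navigation in Deterministic Mazes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deuser and Naumov proved, using nondeterministic transition systems, that Armstrong's axioms are complete for navigability with perfect recall. This paper studies deterministic systems in which each indistinguishability class has at most $k$ states. In a language with $n\ge 3$ names for classes, the axioms remain complete exactly when $k\ge\binom{n-1}{\lfloor (n-1)/2\rfloor}$. For fixed $k\ge 2$, with Modus Ponens as the only inference rule, no finite list of axiom schemes is sound and complete for all $n$. More precisely, axioms with $\Theta(n^{k+1})$ distinct atoms are necessary and sufficient for each fixed $k\ge 3$. For $k=2$ the bounds are $\Omega(n^2)$ and $O(n^3)$. Finally, for each fixed $k\ge 2$, it is NP-complete to decide whether some such system satisfies the Armstrong consequences of given navigability statements and no other navigability statements.
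\end{abstract}

\section{Introduction}

A robot can be unsure where an instruction will take it for two reasons. The instruction may be unreliable, or the robot may not know where it is standing. Deuser and Naumov~\cite{dn18} studied navigation in transition systems that allow both kinds of uncertainty. Their language has $n$ \emph{views}, which name classes of indistinguishable states. For sets of views $A$ and $B$, the atom $A\rhd B$ says that a single strategy brings the agent from anywhere in $A$ to somewhere in $B$. They proved that, for an agent with perfect recall, the valid properties of $\rhd$ are the consequences of Armstrong's three axioms for functional dependency.

Their running example and their proof use different kinds of uncertainty. The example is deterministic, and the agent confuses at most two states at a time. The canonical system in the proof is nondeterministic, and the agent can tell all of its $n+1$ states apart. We ask whether the theorem can be improved so that it holds for systems like the example. Call a deterministic system a \emph{$k$-maze} if each of its classes has at most $k$ states.

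\subsubsection*{Examples}
In a 2-maze, a strategy started in a given class has at most two outcomes. So $a\rhd\{x,y,z\}$ implies that one of the three targets can be dropped. This principle does not follow from Armstrong's axioms, and one might hope that it is the only one missing.

It is not. Suppose that a 2-maze satisfies
$$
h\rhd\{x_1,x_2\},\quad h\rhd\{x_2,x_3\},\quad h\rhd\{x_3,x_1\},\quad\mbox{and}\quad a_i\rhd\{h,x_i\}\ \mbox{ for } i=1,2,3.
$$
Then $a_i\rhd\{h\}$ or $a_i\rhd\{x_i\}$ holds for some $i$. Otherwise, one state of each class $a_i$ is sent to $x_i$ and the other to a state $w_i$ of class $h$. An agent who remembers her route knows that she has arrived at $w_i$. Hence no route leads from $w_i$ to $x_i$, or else $a_i\rhd\{x_i\}$ would hold. Two of the states $w_1,w_2,w_3$ coincide, say $w_1=w_2$. This state leads to neither $x_1$ nor $x_2$, contrary to $h\rhd\{x_1,x_2\}$.

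The same argument works with any odd cycle in place of the triangle. Perfect recall thus lets the language constrain individual states, although it has no names for them.

\subsubsection*{Universal Properties of Navigability in Mazes}
We prove three results, all for agents with perfect recall.

The first finds the exact range of the completeness theorem. For $n\ge 3$, Armstrong's axioms are complete for $k$-mazes if and only if $k$ is at least $\beta_n=\binom{n-1}{\lfloor (n-1)/2\rfloor}$. They are complete for deterministic systems with at most $M$ states if and only if $M\ge n\beta_n$ (Theorem~\ref{threshold}). With twenty views, the 21 states of the nondeterministic canonical system must in the worst case be replaced by 1,847,560 states.

The second and main result measures the cost of repairing the axioms when $k$ is fixed and Modus Ponens remains the only inference rule. For $k=1$, one extra scheme is enough. For any $k$ there is a brute-force repair, which tabulates all possible truth values of the at most $n^{k+1}$ atoms $a\rhd B$ with $|B|\le k$ (Theorem~\ref{upper}). For $k\ge 3$, this number of atoms is optimal up to a constant factor: every axiomatization contains an axiom with $\Omega(n^{k+1})$ distinct atoms. For $k=2$ we prove the bound $\Omega(n^2)$ (Theorem~\ref{lower}). A scheme such as Transitivity has a fixed number of atoms. So, for $k\ge2$, no finite list of such schemes works for all $n$, whatever their side conditions.

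The third result concerns sets of atoms. For any such set, some nondeterministic system satisfies its Armstrong consequences and no other atoms. For each fixed $k\ge 2$, deciding whether some $k$-maze does so is NP-complete (Theorem~\ref{np}).

\subsubsection*{Literature Review}
The closest work is~\cite{dn18}, from which we take the language, the semantics, and the soundness theorem. Its authors also axiomatized memoryless navigability with intermediate constraints~\cite{dn17} and navigability with bounded memory~\cite{dn20}. Areces et al.~\cite{a26} showed that satisfiability in the related logic of knowing how is NP-complete. Our decision problem is different, because its input has no Boolean connectives and is always satisfiable. Planning in deterministic, partially observed systems was studied by Littman~\cite{l96}, Bonet~\cite{b09}, and Vessaire et al.~\cite{v23}. Like them, we use the fact that the number of states the agent considers possible never grows. The strategy in Lemma~\ref{many states} is in the spirit of Moore's experiments on automata~\cite{m56}. We know of no earlier work on the axioms of perfect-recall navigability in deterministic systems with bounded classes.

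A maze that satisfies exactly the consequences of given atoms is an analogue of an Armstrong relation in database theory. Beeri, Dowd, Fagin, and Statman~\cite{bdfs84} proved exponential upper and lower bounds on the size of such relations. Our use of maximal closed sets follows Mannila and R\"aih\"a~\cite{mr86}. The method of refuting short axioms by a structure that is locally, but not globally, realizable comes from Parker and Parsaye-Ghomi~\cite{pp80}, Sagiv and Walecka~\cite{sw82}, and Casanova, Fagin, and Papadimitriou~\cite{cfp84}. Lee~\cite{l09} constructed minimally unsatisfiable $k$-CNF formulae with $\Omega(n^k)$ clauses for $k\ge3$, and the formula in Theorem~\ref{lower} is of this kind. Our main new tool is the simulation of such formulae by the hidden states of a maze.

\subsubsection*{Paper Outline}
Section~2 fixes the definitions. Section~3 determines when Armstrong's axioms are complete for deterministic systems. Section~4 treats $k$-mazes for fixed $k$. It gives the brute-force axiomatization, the simulation, and the resulting lower bounds.

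\section{Syntax and Semantics}

The first two definitions restate those of~\cite{dn18}. Let $V$ be a set of $n\ge 2$ views. An \emph{atom} is an expression $A\rhd B$ with nonempty $A,B\subseteq V$, and a \emph{formula} is a Boolean combination of atoms. A \emph{rule} is an atom $\{a\}\rhd B$, which we abbreviate to $a\rhd B$.

\begin{definition}
A transition system consists of a set $S$ of states, an equivalence relation $\sim$ on $S$, a class $v^*\in S/{\sim}$ for each $v\in V$, a nonempty set of instructions, and a nonempty set $\Delta_\iota(w)\subseteq S$ for each instruction $\iota$ and state $w$.
\end{definition}

A state \emph{lies in} a set $B\subseteq V$ if it belongs to $b^*$ for some $b\in B$. Two views may name the same class, and a class may have no name. A \emph{history} is a sequence $w_0,\iota_1,w_1,\dots,\iota_p,w_p$ with $p\ge 0$ and $w_j\in\Delta_{\iota_j}(w_{j-1})$ for each $j$. Two histories are indistinguishable if they have the same instructions and their corresponding states are related by $\sim$. A \emph{strategy} chooses the next instruction after each history, making the same choice after indistinguishable histories.

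\begin{definition}
$T\vDash A\rhd B$ if system $T$ has a strategy such that every infinite path that follows it from a state lying in $A$ contains a state lying in $B$.
\end{definition}

\begin{definition}
A \emph{maze} is a transition system in which every set $\Delta_\iota(w)$ is a singleton. It is a \emph{$k$-maze} if every class has at most $k$ states. For a state $w$, let $R(w)$ be the set of views $v$ such that some history, possibly of length zero, leads from $w$ to a state of $v^*$.
\end{definition}

Armstrong's axioms~\cite{a74} are
\begin{enumerate}
\item Reflexivity: $A\rhd B$ for $A\subseteq B$,
\item Augmentation: $A\rhd B\to (A\cup C)\rhd(B\cup C)$,
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\end{enumerate}
Every transition system satisfies them~\cite[Theorem 1]{dn18}. Derivations always use the given axioms, propositional tautologies, and Modus Ponens.

A \emph{valuation} assigns truth values to all atoms. The valuations that satisfy Armstrong's axioms have a standard description.

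\begin{definition}
Let $\Sigma$ be a set of rules. A set $G\subseteq V$ is \emph{$\Sigma$-closed} if $a\in G$ whenever $a\rhd B\in\Sigma$ and $B\subseteq G$. Let $\cl_\Sigma(G)$ be the least $\Sigma$-closed superset of $G$. The valuation $[\Sigma]$ makes $A\rhd B$ true iff $A\subseteq\cl_\Sigma(B)$. A system \emph{realizes} $\Sigma$ if it satisfies exactly the atoms true under $[\Sigma]$.
\end{definition}

\begin{lemma}\label{closure}
Let $\Sigma$ be a set of rules.
\begin{enumerate}
\item Valuation $[\Sigma]$ satisfies $\Sigma$ and Armstrong's axioms.
\item A valuation that satisfies $\Sigma$ and Armstrong's axioms satisfies every atom true under $[\Sigma]$.
\item If a valuation satisfies Armstrong's axioms and $\Sigma$ is the set of all rules that it satisfies, then it equals $[\Sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is immediate from the definition. For item 2, note that $\cl_\Sigma(B)$ is obtained from $B$ by adding one view at a time. If view $a$ is added to the current set $C$, then Augmentation gives $(C\cup\{a\})\rhd C$. Transitivity and Reflexivity now give $A\rhd B$ for every nonempty $A\subseteq\cl_\Sigma(B)$. For item 3, if $A\rhd B$ is true, then so is $a\rhd B$ for each $a\in A$, and thus $A\subseteq\cl_\Sigma(B)$. The converse is item 2.
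\end{proof}

Let $\chi_\Sigma$ be the conjunction of all atoms true under $[\Sigma]$ and the negations of all other atoms. A system satisfies $\chi_\Sigma$ iff it realizes $\Sigma$.

\begin{lemma}\label{criterion}
Armstrong's axioms are complete for a family of systems iff every set of rules is realized by a member of the family.
\end{lemma}
\begin{proof}
By item 1 of Lemma~\ref{closure}, formula $\neg\chi_\Sigma$ is not derivable. So completeness yields a member that satisfies $\chi_\Sigma$. Conversely, a formula that is not derivable is false under some valuation that satisfies the axioms. By item 3, this valuation has the form $[\Sigma]$.
\end{proof}

\section{Navigation with Deterministic Transitions}

This section proves that $\beta_n=\binom{n-1}{\lfloor (n-1)/2\rfloor}$ states in each class are sufficient and necessary for the completeness of Armstrong's axioms.

\subsubsection*{Completeness}
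All mazes constructed in this paper have the following form.

\begin{definition}\label{rule maze}
Let $\Sigma$ be a set of rules. A \emph{$\Sigma$-maze} is given by disjoint nonempty finite sets $S_v$ for $v\in V$ and a map $f_\rho:S_a\to\bigcup_{b\in B}S_b$ for each rule $\rho=(a\rhd B)\in\Sigma$. Its classes are the sets $v^*=S_v$. Its instructions are the rules of $\Sigma$ and one more instruction that fixes every state. Instruction $\rho$ acts as $f_\rho$ on $S_a$ and fixes all other states.

Rule $\rho$ is \emph{safe} if $a$ belongs to every $\Sigma$-closed set that meets $R(f_\rho(w))$ for all $w\in S_a$.
\end{definition}

\begin{lemma}\label{safe}
A $\Sigma$-maze in which all rules are safe realizes $\Sigma$.
\end{lemma}
\begin{proof}
The maze satisfies $\Sigma$, and hence every atom true under $[\Sigma]$ by Lemma~\ref{closure}. Conversely, let a strategy witness $A\rhd G$, and let $a\in A\setminus G$. Until the strategy uses a rule with left side $a$, the paths from the states of $S_a$ do not move and their histories are indistinguishable. These paths must eventually move. Thus, at some moment, the same rule $\rho$ with left side $a$ is used on all of them. Each path reaches $G$ afterwards, so $G$ meets $R(f_\rho(w))$ for all $w\in S_a$. Since $\rho$ is safe, $a\in\cl_\Sigma(G)$.
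\end{proof}

\begin{lemma}\label{few states}
Every set of rules $\Sigma$ is realized by a maze with $n$ classes of at most $\beta_n$ states each.
\end{lemma}
\begin{proof}
Let $S_v$ consist of the pairs $(v,F)$ where $F$ is maximal among the $\Sigma$-closed sets that omit $v$. There is such a pair because the empty set is closed. For fixed $v$, these sets $F$ are pairwise incomparable subsets of an $(n-1)$-element set. By Sperner's theorem~\cite{s28}, there are at most $\beta_n$ of them.

Consider $\rho=(a\rhd B)\in\Sigma$ and $(a,F)\in S_a$. As $F$ is closed and omits $a$, there is $b\in B\setminus F$. Choose $(b,F')\in S_b$ with $F\subseteq F'$ and let $f_\rho(a,F)=(b,F')$. Along any history the second component can only grow, and it never contains the first. Hence $R(f_\rho(a,F))$ is disjoint from $F$.

A closed set $G$ that omits $a$ is contained in some $F$ with $(a,F)\in S_a$, and so it does not meet $R(f_\rho(a,F))$. Therefore $\rho$ is safe, and Lemma~\ref{safe} applies.
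\end{proof}

\subsubsection*{Incompleteness}
We now show that one set of rules needs all of these states. Suppose that $n\ge3$. Let $d=\lfloor (n-1)/2\rfloor$, and let $\Sigma_d$ consist of all rules $a\rhd B$ with $|B|=d+1$. The $\Sigma_d$-closed sets are $V$ and the sets of size at most $d$.

\begin{lemma}\label{many states}
If a maze with finite classes realizes $\Sigma_d$, then the views name $n$ distinct classes, each with at least $\beta_n$ states.
\end{lemma}
\begin{proof}
Since $d\ge1$, the atom $a\rhd\{b\}$ is false for $a\neq b$. So distinct views name distinct classes. Let $W$ be the union of these classes.

For each set $B$ of size $d+1$, fix a strategy that witnesses $V\rhd B$. To make a \emph{trip to $B$}, the agent starts this strategy afresh and follows it until her state first lies in $B$. She can see when this happens. The trip takes each $w\in W$ to a well-defined state $g_B(w)\in W$. Let $F(w)$ be the set of views $v$ such that no finite, possibly empty, sequence of trips from $w$ ends in $v^*$. Set $F(w)$ contains no set $B$ of size $d+1$, because $g_B(w)$ lies in $B$. Together with the definition, this gives
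\begin{equation}\label{F}
|F(w)|\le d\qquad\mbox{and}\qquad F(w)\subseteq F(g_B(w)).
\end{equation}

First, we show that each set $G$ of size $d$ equals $F(w)$ for some $w\in W$. Suppose not. Then, by~(\ref{F}), from each $w\in W$ some sequence of trips ends in a state lying in $G$. We prove by induction on $|Q|$ that, for each nonempty subset $Q$ of a named class, a single strategy leads from all states of $Q$ to $G$. The agent picks $w\in Q$ and performs a sequence of trips that would take $w$ to $G$. This sequence terminates from every state of $Q$ and defines a map $g:Q\to W$. If her final state lies in $G$, she is done. Otherwise she sees a class $v^*$ with $v\notin G$, and her state belongs to $g(Q)\cap v^*$. This set is smaller than $Q$ because $g(w)\notin v^*$. She continues with the strategy that the induction hypothesis gives for it. Taking $Q=a^*$ with $a\notin G$, we obtain $a\rhd G$. This is impossible because $G$ is closed.

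Second, fix a view $v$ and a set $G\subseteq V\setminus\{v\}$ of size $d$. Choose $w$ with $F(w)=G$, and let $w'=g_{G\cup\{v\}}(w)$. State $w'$ does not lie in $G$, so $w'\in v^*$. By~(\ref{F}), $F(w')=G$. Hence $F$ takes at least $\binom{n-1}{d}=\beta_n$ values on $v^*$.
\end{proof}

\begin{theorem}\label{threshold}
Let $n\ge3$. Armstrong's axioms are complete for $k$-mazes iff $k\ge\beta_n$. They are complete for mazes with at most $M$ states iff $M\ge n\beta_n$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{criterion} with Lemma~\ref{few states} and Lemma~\ref{many states}.
\end{proof}

\section{Navigation with Classes of Bounded Size}

We now fix $k\ge1$ and ask which axioms must be added as $n$ grows.

\begin{definition}
An \emph{axiomatization of $k$-mazes} is a set of formulae from which exactly the formulae true in all $k$-mazes are derivable. Let $\ell_k(n)$ be the least $\ell$ such that, in the language with $n$ views, some axiomatization of $k$-mazes has at most $\ell$ distinct atoms in each axiom.
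\end{definition}

\subsubsection*{Axioms}
Call a rule $a\rhd B$ \emph{small} if $|B|\le k$. There are at most $n^{k+1}$ small rules. The \emph{profile} of a maze is the conjunction of the small rules that it satisfies and the negations of the other small rules. Consider two further axioms:
\begin{enumerate}
\item[4.] Outcomes: $a\rhd B\to\bigvee_{j=0}^k a\rhd(B\setminus\{b_j\})$ for distinct $b_0,\dots,b_k\in B$,
\item[5.] Table: the disjunction of the finitely many profiles of $k$-mazes.
\end{enumerate}

\begin{lemma}\label{small}
Every $k$-maze satisfies the Outcomes axiom. A valuation that satisfies axioms 1--4 equals $[\Sigma]$, where $\Sigma$ is the set of small rules that it satisfies.
\end{lemma}
\begin{proof}
A strategy produces at most $k$ paths from $a^*$. If it witnesses $a\rhd B$, choose for each path one view of $B$ that the path visits. Some $b_j$ is not chosen and can be dropped.

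For the second claim, let $A\rhd B$ be true and $a\in A$. Then $a\rhd B$ is true, and repeated use of the Outcomes axiom gives a true small rule $a\rhd B'$ with $B'\subseteq B$. Thus $A\subseteq\cl_\Sigma(B)$. The converse is item 2 of Lemma~\ref{closure}.
\end{proof}

\begin{theorem}\label{upper}
Axioms 1--5 axiomatize $k$-mazes, and hence $\ell_k(n)\le n^{k+1}$. For $k=1$, axioms 1--4 suffice, and hence $\ell_1(n)\le3$.
\end{theorem}
\begin{proof}
All five axioms hold in $k$-mazes. A valuation that satisfies them agrees with some $k$-maze on small rules by the Table axiom, and thus on all atoms by Lemma~\ref{small}. So every formula true in all $k$-mazes is a propositional consequence of the axioms. Axioms 1--4 have at most $k+2\le n^{k+1}$ atoms.

If $k=1$, a valuation that satisfies axioms 1--4 is $[\Sigma]$ for a set $\Sigma$ of rules of the form $a\rhd\{b\}$. Take the $\Sigma$-maze with one state in each class. Its histories follow chains of rules, and a closed set that contains the last view of such a chain contains the first. So all rules are safe, and this 1-maze realizes $\Sigma$ by Lemma~\ref{safe}.
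\end{proof}

\subsubsection*{Networks}
From now on $k\ge2$. The next lemma is the observation behind the triangle example: an agent who uses up all $k$ outcomes learns her exact state.

\begin{lemma}\label{split}
Let $b_1,\dots,b_k$ be distinct views. Suppose that a $k$-maze satisfies $a\rhd\{b_1,\dots,b_k\}$, but not $a\rhd B'$ for any nonempty proper subset $B'$ of $\{b_1,\dots,b_k\}$. Then $a^*$ consists of $k$ states $u_1,\dots,u_k$, and there are states $w_i\in b_i^*$ such that
\begin{enumerate}
\item $b_i\in R(u_i)$ for each $i$,
\item the maze satisfies $a\rhd\{c_1,\dots,c_k\}$ whenever $c_i\in R(w_i)$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By minimality, the classes $b_i^*$ are distinct. Fix a witnessing strategy, and stop each of its at most $k$ paths from $a^*$ at the first state in one of these classes. By minimality again, each class $b_i^*$ contains the end of some path. So there are exactly $k$ paths, one ending in each class. Let the path that ends in $b_i^*$ go from $u_i$ to $w_i$. This gives item 1.

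For item 2, the agent follows the same strategy until she first sees one of the classes $b_i^*$. Her state is then $w_i$. She next issues a fixed sequence of instructions that leads from $w_i$ into $c_i^*$.
\end{proof}

We use this lemma to store truth assignments in hidden states. The sets of rules that do so have three layers of views.

\begin{definition}\label{network}
A \emph{network} $N$ has a finite set $U$ of labels with a distinguished label $r$, and three disjoint kinds of views. Any other views of $V$ are unused.
\begin{enumerate}
\item For each \emph{sort} $i\in\{1,\dots,k\}$ there is a set of \emph{exits} $E_i=\{u_i^+,u_i^-\mid u\in U\}\cup Z_i$, where $|Z_i|=k-2$. All these exits are distinct.
\item Each \emph{hub} has a sort.
\item Each \emph{source} has a \emph{scope} $H=\{h_1,\dots,h_k\}$, where $h_i$ is a hub of sort $i$. Its \emph{selections} are the sets $\{y_1,\dots,y_k\}$ with $y_i\in E_i\cup\{h_i\}$. The source declares each of its selections \emph{allowed} or \emph{forbidden}. The scope itself is allowed.
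\end{enumerate}
The set $\Sigma(N)$ consists of the following rules:
\begin{enumerate}
\item[(a)] $h\rhd(\{u_i^+,u_i^-\}\cup Z_i)$ for each hub $h$ of sort $i$ and each $u\in U$,
\item[(b)] $a\rhd\{x,x'\}$ for each source $a$ and any two distinct exits $x,x'$ of the same sort,
\item[(c)] $a\rhd Y$ for each source $a$ and each allowed selection $Y$ of $a$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{minimal}
Let $\Sigma=\Sigma(N)$. If $v\rhd B$ is a rule of type (a) or (c) and $B'\subsetneq B$, then $v\notin\cl_\Sigma(B')$. If $Y$ is a forbidden selection of source $a$, then $a\notin\cl_\Sigma(Y)$.
\end{lemma}
\begin{proof}
No rule adds an exit to a set, and no source occurs in a right side. A rule of type (a) needs $k$ exits, which proves the claim for this type. A subset of a selection has at most one exit of each sort, so no rule of type (a) or (b) applies to it. Its closure therefore contains $a$ only if the subset contains an allowed selection of $a$. All selections have $k$ elements, which proves the other two claims.
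\end{proof}

A \emph{variable at hub $h$} is a pair $(h,u)$ with $u\in U\setminus\{r\}$. A literal is a variable or its negation, and a clause is a nonempty set of literals, read as a disjunction. If $h$ has sort $i$, we assign to each literal $\lambda$ at $h$ an exit $e(\lambda)$:
$$
e((h,u))=u_i^-,\qquad e(\neg(h,u))=u_i^+.
$$
Informally, reaching $e(\lambda)$ from $h$ shows that $\lambda$ is false. All hubs of one sort share their exits, so $O(m)$ views can carry $m^2$ variables. For a clause $C$, let $e(C)=\{e(\lambda)\mid\lambda\in C\}$. For a scope $H$ and a set $D$ of exits of distinct sorts, let $H[D]$ be the selection in which each exit of $D$ replaces the hub of its sort.

\begin{definition}\label{test}
Consider a source with scope $H=\{h_1,\dots,h_k\}$.
\begin{enumerate}
\item Let $\Gamma$ be a set of clauses, each of which has its literals at distinct hubs of $H$. If $k=2$, assume also that no literal occurs in two of the clauses. The source is an \emph{ordinary test} of $\Gamma$ if its forbidden selections are the sets $H[e(C)]$ for $C\in\Gamma$ and the sets $H[\{x\}]$ for $x\in Z_i\cup\{r_i^-\}$, $1\le i\le k$.
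\item Let $k=2$, let $\lambda$ be a literal at $h_1$, and let $\mu,\nu$ be distinct literals at $h_2$. The source is a \emph{special test} of $\lambda\vee\mu\vee\nu$ if its forbidden selections are $\{h_1,r_2^-\}$, $\{e(\lambda),e(\mu)\}$, and $\{r_1^-,e(\nu)\}$.
\end{enumerate}
A \emph{test network} is a network $N$ whose sources are all tests. By $\Gamma(N)$ we denote the set of all tested clauses.
\end{definition}

Special tests are needed only for the case $k=2$ of Theorem~\ref{np}. The next two lemmas show that a $k$-maze realizes $\Sigma(N)$ exactly when $\Gamma(N)$ is satisfiable. In both, a \emph{landing} for a selection $\{y_1,\dots,y_k\}$ of a source is a choice of states $w_i\in y_i^*$ such that no set $\{c_1,\dots,c_k\}$ with $c_i\in R(w_i)$ is a forbidden selection of this source.

\begin{lemma}\label{maze to assignment}
If $N$ is a test network and a $k$-maze realizes $\Sigma(N)$, then $\Gamma(N)$ is satisfiable.
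\end{lemma}
\begin{proof}
Let $h$ be a hub of sort $i$. By Lemma~\ref{minimal}, we can apply Lemma~\ref{split} to the rule $h\rhd(\{r_i^+,r_i^-\}\cup Z_i)$. Its item 1 gives a state $h^+\in h^*$ such that $R(w)$ meets $Z_i\cup\{r_i^-\}$ for every other state $w\in h^*$. Make variable $(h,u)$ true iff $u_i^+\in R(h^+)$. By the rules of type (a), set $R(h^+)$ meets $\{u_i^+,u_i^-\}\cup Z_i$ for each $u$. Therefore,
\begin{equation}\label{false literals}
\mbox{if $R(h^+)\cap Z_i=\varnothing$, then $e(\lambda)\in R(h^+)$ for each false literal $\lambda$ at $h$.}
\end{equation}

Consider a source $a$ with scope $H=\{h_1,\dots,h_k\}$. Apply Lemma~\ref{split} to the rule $a\rhd H$. By item 2 of that lemma and Lemma~\ref{minimal}, the resulting states $w_1,\dots,w_k$ are a landing for $H$. Note that $h_i\in R(w_i)$ for each $i$.

\emph{Case I:} $a$ is an ordinary test. Since $H[\{x\}]$ is forbidden for each $x\in Z_i\cup\{r_i^-\}$, set $R(w_i)$ contains no such $x$. Hence $w_i=h_i^+$, and~(\ref{false literals}) applies to each $h_i$. If a tested clause $C$ were false, then the forbidden selection $H[e(C)]$ could be chosen from the sets $R(w_i)$, which is impossible.

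\emph{Case II:} $a$ is a special test. Here $Z_1=Z_2=\varnothing$. Since $\{h_1,r_2^-\}$ is forbidden, $w_2=h_2^+$. Suppose that $\lambda$, $\mu$, and $\nu$ are all false. Then $e(\mu),e(\nu)\in R(w_2)$ by~(\ref{false literals}). If $w_1=h_1^+$, then $e(\lambda)\in R(w_1)$. Otherwise $r_1^-\in R(w_1)$. In either case a forbidden selection can be chosen, which is impossible.
\end{proof}

\begin{lemma}\label{assignment to maze}
If $N$ is a test network and $\Gamma(N)$ is satisfiable, then a $k$-maze realizes $\Sigma(N)$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment and extend it by making each pair $(h,r)$ true. We define a $\Sigma(N)$-maze in which all rules are safe. The claim then follows from Lemma~\ref{safe}.

Each exit and each unused view has one state. A hub $h$ of sort $i$ has the $k$ states $h^+$, $h^-$, and $h^z$ for $z\in Z_i$. The rule of type (a) for $h$ and $u$ sends $h^z$ to $z$. It sends $h^+$ to $u_i^+$ and $h^-$ to $u_i^-$ if $(h,u)$ is true, and the other way around if $(h,u)$ is false. Thus,
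\begin{equation}\label{reach}
\begin{gathered}
R(h^+)=\{h,r_i^+\}\cup\{e(\lambda)\mid\lambda\mbox{ is a false literal at }h\},\\
R(h^+)\cap R(h^-)=\{h\},\qquad R(h^z)=\{h,z\}.
\end{gathered}
\end{equation}

A source $a$ has $k$ states $a^1,\dots,a^k$. A rule of type (b) sends $a^1$ to one of its two exits and the remaining states to the other. Rules of types (a) and (b) are safe, because each exit on the right side is the image of some state and no instruction leaves an exit.

For a rule $a\rhd Y$ of type (c), we will find a landing $w_1,\dots,w_k$ for $Y$ and send $a^i$ to $w_i$. Any choice of $c_i\in R(w_i)$ then forms a selection of $a$, and this selection is allowed. So a closed set that meets every $R(w_i)$ contains $a$, and the rule is safe. Only the states at the hubs of $Y$ need to be chosen. Let $H$ be the scope of $a$.

\emph{Case I:} $Y=H$ and $a$ is an ordinary test. Take $w_i=h_i^+$. By~(\ref{reach}), set $R(w_i)$ is disjoint from $Z_i\cup\{r_i^-\}$. Each tested clause $C$ has a true literal $\lambda$ at some $h_i$, and $e(\lambda)\notin R(w_i)$. So $H[e(C)]$ cannot be chosen either.

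\emph{Case II:} $Y=H$ and $a$ is a special test. Take $w_2=h_2^+$, so that $r_2^-\notin R(w_2)$. If $\lambda$ or $\mu$ is true, take $w_1=h_1^+$. Then $r_1^-\notin R(w_1)$, and $\{e(\lambda),e(\mu)\}$ cannot be chosen. Otherwise $\lambda$ is false and $\nu$ is true. Take $w_1=h_1^-$. Then $e(\lambda)\notin R(w_1)$ and $e(\nu)\notin R(w_2)$ by~(\ref{reach}).

\emph{Case III:} $Y\neq H$ and $k\ge3$. At each hub $h_i\in Y$, take a state $h_i^z$ with $z\in Z_i$. A selection chosen from the sets $R(w_i)$ is either $Y$, which is allowed, or arises from $Y$ by replacing some hubs with exits from the sets $Z_i$. Since $Y$ already has an exit, the selection in the latter case has at least two exits, one of them in some $Z_i$. By Definition~\ref{test}, no such selection is forbidden.

\emph{Case IV:} $Y\neq H$ and $k=2$. If $Y$ consists of two exits, then only $Y$ itself can be chosen. Otherwise $Y=\{x,h\}$ for an exit $x$ and a hub $h$. By Definition~\ref{test}, exit $x$ occurs in at most one forbidden selection of $a$. If there is none, either state of $h$ will do. If there is one, it has the form $\{x,x'\}$ for an exit $x'$, because $Y$ is allowed. By~(\ref{reach}), one of $h^+$ and $h^-$ does not reach $x'$. Take that state.
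\end{proof}

\subsubsection*{Lower Bound}
An unsatisfiable test network gives a valuation that belongs to no $k$-maze. We show that short axioms cannot exclude this valuation if many of the clauses are indispensable.

\begin{lemma}\label{critical}
Let $N$ be a network whose sources are ordinary tests of pairwise disjoint sets of clauses. Suppose that $\Gamma(N)$ is unsatisfiable. Let $J\subseteq\Gamma(N)$ be a set of clauses with $k$ literals each such that $\Gamma(N)\setminus\{C\}$ is satisfiable for every $C\in J$. Then $\ell_k(n)\ge|J|$.
\end{lemma}
\begin{proof}
Let $\Sigma=\Sigma(N)$. For $C\in J$, let $a_C$ be the source that tests $C$. Removing $C$ from this test gives a test network whose set of rules is $\Sigma_C=\Sigma\cup\{a_C\rhd e(C)\}$. By Lemma~\ref{assignment to maze}, some $k$-maze realizes $\Sigma_C$.

We claim that for each atom $A\rhd G$ there is at most one $C\in J$ such that $[\Sigma_C]$ and $[\Sigma]$ disagree on it. Suppose that they disagree. No source occurs in a right side, so $\cl_{\Sigma_C}(G)\subseteq\cl_\Sigma(G)\cup\{a_C\}$. It follows that $A\setminus\cl_\Sigma(G)=\{a_C\}$. The new rule must have been used, and no rule adds an exit, so $e(C)\subseteq G$. Since $a_C\notin\cl_\Sigma(G)$, the rules of type (b) show that $G$ has at most one exit of each sort. But $e(C)$ has an exit of every sort. Hence $e(C)$ is the set of all exits in $G$. The atom thus determines both $a_C$ and $e(C)$, and these determine $C$.

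Now let $\varphi$ have fewer than $|J|$ distinct atoms and be true in all $k$-mazes. By the claim, some $[\Sigma_C]$ agrees with $[\Sigma]$ on all atoms of $\varphi$. So $\varphi$ is true under $[\Sigma]$. Everything derivable from such formulae is then also true under $[\Sigma]$, and so $\neg\chi_\Sigma$ is not derivable from them. Yet $\neg\chi_\Sigma$ is true in all $k$-mazes by Lemma~\ref{maze to assignment}.
\end{proof}

\begin{theorem}\label{lower}
If $k\ge3$ and $n\ge 11k(k+5)$, then
$$
\left\lfloor \frac{n}{11k}\right\rfloor^{k+1}\le\ \ell_k(n)\ \le\ n^{k+1}.
$$
If $n\ge45$, then $\lfloor n/9\rfloor^2\le\ell_2(n)\le n^3$.
\end{theorem}
\begin{proof}
The upper bounds come from Theorem~\ref{upper}. For each lower bound we give a set of clauses and place its variables at hubs, using the labels $U=\{0,\dots,m-1\}\cup\{r\}$. We then group the clauses by the set of hubs that they mention, extend each such set arbitrarily to a scope, and create one ordinary test for each group.

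\emph{Case I:} $k\ge3$. Let $m=\lfloor n/(11k)\rfloor\ge k+5$. Put $L_1=m^2$ and $L_2=\dots=L_k=m$. For each $i\in\{1,\dots,k\}$, take variables $y_{i,j}$ for $0\le j<L_i$ and $t_{i,j}$ for $0\le j\le L_i$, with the clauses
\begin{equation}\label{chain}
t_{i,0},\qquad \neg t_{i,j}\vee y_{i,j}\vee t_{i,j+1}\quad(0\le j<L_i),\qquad \neg t_{i,L_i}.
\end{equation}
Add the set $J$ of all $m^{k+1}$ clauses
$$
\neg y_{1,j_1}\vee\dots\vee\neg y_{k,j_k}.
$$
Clauses~(\ref{chain}) force some $y_{i,j}$ to be true for each $i$, so the whole set is unsatisfiable. If the clause of $J$ with indices $j_1,\dots,j_k$ is removed, the rest is satisfied by making $y_{i,j}$ true iff $j=j_i$ and $t_{i,j}$ true iff $j\le j_i$.

For each $i$ and each $q\in\{0,\dots,m\}$, create three hubs of sorts $i$, $i+1$, and $i+2$ modulo $k$. Among the variables with first index $i$ and with $\lfloor j/m\rfloor=q$, the first hub holds the $y_{i,j}$, the second holds the $t_{i,j}$ with even $j$, and the third holds the $t_{i,j}$ with odd $j$. Each variable gets the label $j\bmod m$. Since $k\ge3$, the literals of every clause are at hubs of distinct sorts.

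There are $k(2m+k)$ exits and $3k(m+1)$ hubs. The clauses of $J$ form $m$ groups. For fixed $i$, the hubs of a ternary clause in~(\ref{chain}) are determined by $\lfloor j/m\rfloor$, $\lfloor (j+1)/m\rfloor$, and the parity of $j$. So clauses~(\ref{chain}) form at most $4m+2$ groups for each $i$. The number of views used is at most
$$
k(2m+k)+3k(m+1)+m+k(4m+2)=9km+m+k(k+5)\le 11km\le n.
$$
By Lemma~\ref{critical}, $\ell_k(n)\ge m^{k+1}$.

\emph{Case II:} $k=2$. Let $m=\lfloor n/9\rfloor\ge5$. Take variables $p_j$ and $q_j$ for $0\le j<m^2$. The clauses are $p_0$, $\neg q_{m^2-1}$, and the implications of the chain
$$
p_0\to q_0\to p_1\to q_1\to\dots\to p_{m^2-1}\to q_{m^2-1}.
$$
No literal occurs in two clauses. The set is unsatisfiable, and it becomes satisfiable when any implication is removed. Let $J$ be the set of these implications.

Create $m$ hubs of each sort, numbered from 0. Place $p_j$ at the hub of sort 1, and $q_j$ at the hub of sort 2, with number $\lfloor j/m\rfloor$. Both get the label $j\bmod m$. There are $4(m+1)$ exits, $2m$ hubs, and $2m+1$ groups, so $8m+5\le n$ views are used. By Lemma~\ref{critical}, $\ell_2(n)\ge|J|\ge m^2$.
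\end{proof}

\subsubsection*{Complexity}
The simulation also makes realizability hard to decide. For the matching upper bound, we need to know that mazes of polynomial size are enough.

\begin{lemma}\label{normal form}
Let $T$ be a $k$-maze and $\Sigma$ the set of small rules that it satisfies. Then some $\Sigma$-maze $T'$ with at most $k$ states in each class satisfies the same atoms as $T$.
\end{lemma}
\begin{proof}
Order $V$ linearly and let $S_v=\{v\}\times v^*$. For each $\rho=(a\rhd B)\in\Sigma$, fix a strategy $s_\rho$ that witnesses $\rho$ in $T$. Let $f_\rho(a,w)=(b,w')$, where $w'$ is the first state lying in $B$ on the path from $w$ under $s_\rho$, and $b$ is the least view of $B$ that names the class of $w'$.

The resulting maze $T'$ satisfies $\Sigma$. By Lemmas~\ref{closure} and~\ref{small}, it satisfies every atom true in $T$. Conversely, an agent in $T$ can simulate a strategy that witnesses a rule in $T'$. She keeps track of the current view of $T'$. She replaces an instruction $\rho$ whose left side is this view by a run of $s_\rho$ up to its first arrival in the right side, and she skips all other instructions. The class that she sees at the end of a run determines the next view. So every rule true in $T'$ is true in $T$, and item 3 of Lemma~\ref{closure} extends this to all atoms.
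\end{proof}

\begin{theorem}\label{np}
For each fixed $k\ge2$, it is NP-complete to decide, given $V$ and a set of rules $\Sigma$, whether some $k$-maze realizes $\Sigma$.
\end{theorem}
\begin{proof}
For hardness, take a 3-CNF formula with three distinct variables in each clause. Use its variables, together with a new label $r$, as labels. Create one hub $h_i$ of each sort $i$. For each variable $u$ and each $i>1$, take the two binary clauses that express $(h_1,u)\leftrightarrow(h_i,u)$. Rewrite each original clause with its three literals at $h_1,h_2,h_3$ if $k\ge3$, and at $h_1,h_2,h_2$ if $k=2$. Give every clause its own test, which is special for the ternary clauses when $k=2$ and ordinary otherwise. Since $k$ is fixed, the resulting set $\Sigma(N)$ can be written in polynomial time. By Lemmas~\ref{maze to assignment} and~\ref{assignment to maze}, a $k$-maze realizes it iff the formula is satisfiable.

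For membership in NP, compute the set $\Sigma'$ of small rules true under $[\Sigma]$. Check that $[\Sigma']$ satisfies $\Sigma$, which means that $[\Sigma']=[\Sigma]$. By Lemma~\ref{small}, this is necessary for realizability. Then guess a $\Sigma'$-maze with at most $k$ states in each class, and check that it satisfies no small rule outside $\Sigma'$. By Lemmas~\ref{small} and~\ref{normal form}, some guess succeeds iff a $k$-maze realizes $\Sigma$.

The last check uses the usual knowledge-set construction~\cite{r84}. For a target $B$, mark all nonempty subsets of the classes named in $B$. Then repeatedly mark a nonempty subset $Q$ of a class if, for some instruction, all nonempty intersections of the image of $Q$ with classes are marked. Rule $a\rhd B$ holds iff $a^*$ is eventually marked. There are at most $n2^k$ sets $Q$, so this takes polynomial time.
\end{proof}

\section{Conclusion}
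The completeness theorem of Deuser and Naumov for perfect recall extends to deterministic systems over $n\ge3$ views exactly when classes of $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ states are permitted. Under a fixed bound $k\ge2$ on the size of classes, no finite list of schemes with Modus Ponens can take the place of Armstrong's axioms. For $k\ge3$, some axiom must mention, up to a constant factor, as many atoms as the table of all possibilities. For $k=2$ we have not determined the growth of $\ell_2(n)$, which lies between $\Omega(n^2)$ and $O(n^3)$.

\end{document}
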